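\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{{\rm dom}\,}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Tie-Breaking in the Long-Step Steepest Descent Algorithm\\
for M-convex Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the long-step steepest descent algorithm for M-convex function minimization depends on the choice among equally steep directions. We prove that if ties are broken uniformly at random, then the steepest slope increases after $O(n^5)$ iterations in expectation, for every polyhedral M-convex function of $n$ variables with bounded domain and every initial point. Natural deterministic rules can fail. With six variables, the rule that always takes the longest step may run forever and converge to a non-minimizer, whereas with five variables every rule terminates. This settles a termination question of Oki and Shioura. We also determine the worst case of every rule given by a fixed order of the directions: it is either exactly $\lfloor n^2/4\rfloor$ iterations per slope or unbounded, according to a condition on four directions.
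\end{abstract}

\section{Introduction}

A descent algorithm is usually described by a direction and a step length. In discrete optimization many directions are often equally good, and the rule for breaking ties may then decide whether the algorithm is efficient. The maximum flow problem is the classical illustration. All augmenting paths increase the flow value at the same rate. Yet the Ford--Fulkerson method may run forever if paths are selected arbitrarily \cite{FF}, while it is strongly polynomial if shortest paths are selected \cite{EK}.

The steepest descent algorithm for an M-convex function moves along a direction $+\chi_i-\chi_j$ of minimum slope. With unit steps, ties are immaterial: the number of iterations is always half the $\ell_1$-distance to the nearest minimizer \cite{MiS,Sh22}. Oki and Shioura \cite{OS} proposed to move as far as the slope stays the same. They proved that the minimum slope rises after $O(n^2)$ such long steps, provided that the directions are scanned in a particular order (all $j$ for one $i$, then all $j$ for the next $i$, and so on). For the algorithm without this order they obtained no bound beyond the one for unit steps, and they left open whether it terminates on polyhedral M-convex functions on $\R^n$.

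\paragraph{Our Contribution}
We ask whether an order is needed at all: \emph{what happens if a steepest direction is simply picked at random?} We answer this question and compare the random choice with deterministic ones. Call a maximal sequence of iterations with the same slope a \emph{phase}.

Our main result (Theorem~\ref{thm:random}) is that, with uniformly random tie-breaking, the expected number of iterations in a phase is at most
\[
\tfrac54\, n^5 .
\]
The bound is independent of the function, the size of its domain and the initial point, and it holds for arbitrary real data. More generally, the bound $5n^3/p$ holds for any rule that gives every steepest direction probability at least $p$, even if an adversary distributes the remaining probability.

It is easy to see that a random step reduces the remaining length of the phase by a fixed factor in expectation. This does not explain the theorem, because the rule that takes the longest step has the same property and can fail. We show (Theorem~\ref{thm:six}) that for $n=6$ the longest-step rule may perform Euclid's algorithm on two incommensurable numbers and converge to a non-minimizer. The same happens for a suitable round-robin scan of the directions. For $n\le5$ the algorithm terminates under every rule. Thus the termination question of \cite{OS} has a positive answer exactly when $n\le5$.

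Finally, we classify the rules that select the first steepest direction in a fixed order (Theorem~\ref{thm:order}). If the order avoids a certain pattern of four directions, then the longest possible phase has exactly $\lfloor n^2/4\rfloor$ iterations. Otherwise long steps give no gain over unit steps in the worst case. The same pattern characterizes the orders for which the scanning theorem of \cite{OS} is valid.

All our bounds count iterations of the steepest descent algorithm. We do not claim a smaller running time than that of the ordered algorithm of \cite{OS} or of scaling algorithms such as \cite{Sh04}.

\paragraph{Related Work}
Murota \cite{Mu03} used a tie-breaking rule to analyze the unit-step algorithm, and the rule was later shown to be unnecessary \cite{MiS,Sh22}. Lexicographic rules for exchanges in polymatroids go back to Sch\"onsleben \cite{Scho} and Lawler and Martel \cite{LM}. It is classical that one base can be transformed into another by $\lfloor n^2/4\rfloor$ exchanges \cite{Fu}. Our condition on orders resembles Hoffman's condition \cite{Ho} for the greedy solution of transportation problems, but involves no costs.

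For the Ford--Fulkerson method, Zwick \cite{Zw} found the smallest non-terminating networks, Queyranne \cite{Qu} showed that maximum-capacity paths do not ensure termination, and Backman and Huynh \cite{BH} simulated Euclid's algorithm. These examples do not apply directly here. A long step sends a maximum flow between two terminals, and the rule has no control over the paths used.

Measuring progress by constraints that have become permanently slack is standard in strongly polynomial flow algorithms \cite{Ta,Or}, from which we borrow the term ``abundant.'' Closest in spirit to our main proof is the analysis of Dadush, Kober and Koh \cite{DKK}. They cross a long range of scales by making one more coordinate small at a time, with geometrically growing thresholds. Their walks, like those of Natura \cite{Na}, use carefully computed directions. Our task is to show that a blind choice suffices.

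\paragraph{Organization of This Paper}
Section~\ref{sec:prelim} reviews the algorithm and describes a phase in terms of a base polyhedron. Sections~\ref{sec:arbitrary}, \ref{sec:order} and \ref{sec:random} treat arbitrary, ordered and random tie-breaking, respectively, and can be read independently. Two proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $n\ge2$, $N=\{1,\dots,n\}$ and $m=\lfloor n^2/4\rfloor$. We write $\chi_i$ for the $i$-th unit vector and $x(X)=\sum_{i\in X}x(i)$. A \emph{direction} is a vector $+\chi_i-\chi_j$ with $i\ne j$, which we identify with the pair $(i,j)$. For a real number $a$ we put $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

\paragraph{Base polyhedron}
For a submodular function $\rho:2^N\to\R$ with $\rho(\emptyset)=0$, the associated \emph{base polyhedron} is
\[
B=\{x\in\R^n\mid x(X)\le\rho(X)\ (X\subseteq N),\ x(N)=\rho(N)\}.
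\]
For $x\in B$, the \emph{slack} $\sigma_x(X)=\rho(X)-x(X)$ is a non-negative submodular function. A set with slack zero is \emph{tight} at $x$, and tight sets are closed under union and intersection. The \emph{exchange capacity} is
\begin{equation}\label{eq:cap}
c(x;i,j)=\max\{\lambda\mid x+\lambda(\chi_i-\chi_j)\in B\}
=\min\{\sigma_x(X)\mid i\in X,\ j\notin X\}.
\end{equation}
For every $X\subseteq N$ we have
\begin{equation}\label{eq:cut}
\sigma_x(X)\le\sum_{i\in X,\ j\notin X}c(x;i,j).
\end{equation}
Indeed, let $\emptyset\ne X\ne N$ and let $X_{ij}$ attain the minimum in \eqref{eq:cap}. Then $X=\bigcup_{i\in X}\bigcap_{j\notin X}X_{ij}$, and $\sigma_x$ is subadditive under both union and intersection.

\paragraph{M-convex function}
A polyhedral convex function $f:\R^n\to\R\cup\{+\infty\}$ with non-empty domain $\dom f=\{x\mid f(x)<+\infty\}$ is \emph{M-convex} if, whenever $x,y\in\dom f$ and $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ such that
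\[
f(x)+f(y)\ge f(x-\lambda(\chi_i-\chi_j))+f(y+\lambda(\chi_i-\chi_j))
\]
for all sufficiently small $\lambda>0$. M-convex functions on $\Z^n$ are defined by the same inequality with $\lambda=1$. \emph{All domains are assumed to be bounded.}

Let $f'(x;i,j)$ be the directional derivative of $f$ at $x$ along $(i,j)$, and put
\begin{align*}
\phi(x)&=\min\{0,\ \min_{i\ne j}f'(x;i,j)\},\\
\bar c(x;i,j)&=\max\{\lambda\ge0\mid f(x+\lambda(\chi_i-\chi_j))=f(x)+\lambda f'(x;i,j)\}.
\end{align*}
Since $f$ is polyhedral, $\phi$ takes finitely many values. We use the following known facts. See \cite{MS} and \cite[Chapter 6]{Mu}, and \cite[Proposition A.4]{OS} for (M3).
\begin{itemize}
\item[(M1)] A point $x\in\dom f$ minimizes $f$ if and only if $\phi(x)=0$.
\item[(M2)] If $g$ is the sum of $f$ and a finite separable piecewise-linear convex function, then $\arg\min g$ is a base polyhedron.
\item[(M3)] $f(y)-f(x)\ge\frac12\|y-x\|_1\,\phi(x)$ for $x,y\in\dom f$.
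\item[(M4)] The convex closure of an M-convex function on $\Z^n$ is polyhedral M-convex. It agrees with the function on $\Z^n$ and interpolates it linearly between $x$ and $x+\chi_i-\chi_j$ for $x\in\Z^n$.
\end{itemize}

\paragraph{Examples}
Our constructions use two standard classes of polyhedral M-convex functions \cite{MS,Mu}. If the capacities or bounds below are integers, then $f$ is the convex closure of an M-convex function on $\Z^n$.

\begin{example}[Minimum cost flow]\label{ex:flow}
Take a directed graph on $N$ with arc capacities and linear arc costs. Let $f(x)$ be the minimum cost of a feasible flow whose net outflow at each vertex $i$ is $x(i)$.
\end{example}

\begin{example}[Laminar constraints]\label{ex:laminar}
Let $f$ be a linear function restricted to a non-empty bounded set defined by $x(N)=0$ and by lower and upper bounds on $x(X)$ for the members $X$ of a laminar family.
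\end{example}

\paragraph{Long-step algorithm}
The algorithm of Oki and Shioura \cite{OS} is as follows.
\begin{flushleft}
\textbf{Algorithm} {\sc PM-LSD}\\
\textbf{Step 0:} Set $x:=x_0$, where $x_0\in\dom f$ is given.\\
\textbf{Step 1:} If $\phi(x)=0$, then output $x$ and stop.\\
\textbf{Step 2:} Select a \emph{steepest direction}, that is, $(i,j)$ with $f'(x;i,j)=\phi(x)$.\\
\textbf{Step 3:} Set $x:=x+\bar c(x;i,j)(\chi_i-\chi_j)$ and go to Step 1.
\end{flushleft}
An \emph{iteration} is one execution of Steps 2 and 3, and a \emph{rule} is a way of making the selection in Step 2. Their algorithm {\sc M-LSD} for functions on $\Z^n$ is, by (M4), the same as {\sc PM-LSD} applied to the convex closure from an integer point. We call this the \emph{discrete case}. In this case all step lengths are integers, and we denote by $L_\infty$ the $\ell_\infty$-diameter of $\dom f$.

\paragraph{Saturation process}
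Let $B$ be a base polyhedron, $S\subseteq N$ and $T=N\setminus S$. A pair $(s,t)\in S\times T$ is \emph{open} at $x\in B$ if $c(x;s,t)>0$, and \emph{blocked} otherwise. The \emph{saturation process} repeatedly selects an open pair $(s,t)$ and sets
\[
x:=x+c(x;s,t)(\chi_s-\chi_t),
\]
until all pairs are blocked. The next proposition refines the monotonicity of $\phi$ shown in \cite{Sh22,OS}. Its proof is in Section~\ref{app:phase}.

\begin{prop}\label{prop:phase}
Let $x_0\in\dom f$ and $\phi(x_0)=-\mu<0$. There are a base polyhedron $B$ with $x_0\in B\subseteq\dom f$ and a set $S\subseteq N$ such that the following hold for every $x\in B$.\\
{\rm (i)} $f'(x;i,j)\ge-\mu$ for all directions, with equality exactly for the open pairs.\\
{\rm (ii)} $\bar c(x;s,t)=c(x;s,t)$ for every open pair $(s,t)$.
\end{prop}

Hence each phase of {\sc PM-LSD} is a saturation process, and $\phi$ increases strictly when the phase ends. In particular there are finitely many phases, and at most $|\phi(x_0)|$ if $f$ is an integer-valued function on $\Z^n$.

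We call $\Delta(x)=\sigma_x(S)$ the \emph{gap} at $x$. By \eqref{eq:cap} and \eqref{eq:cut},
\begin{equation}\label{eq:gap}
\max_{(s,t)\in S\times T}c(x;s,t)\ \le\ \Delta(x)\ \le\sum_{(s,t)\in S\times T}c(x;s,t).
\end{equation}
So the process stops exactly when the gap is zero. A step of length $\lambda$ reduces the gap by $\lambda$, and therefore the step lengths have a finite sum. In the discrete case a positive gap is at least $1$, and $\Delta(x)=\max_{y\in B}(y-x)(S)\le nL_\infty/2$.

\section{Arbitrary Tie-Breaking}\label{sec:arbitrary}

\subsection{Finite Termination}

We consider three kinds of deterministic rules. The \emph{longest-step rule} selects a steepest direction with the largest $\bar c(x;i,j)$, and thus with the largest decrease of $f$. Given a linear order of all directions, the \emph{priority rule} selects the first steepest direction in the order. The \emph{round-robin rule} scans the order cyclically, resuming after the direction used last, and selects the first steepest direction that it meets.

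\begin{theorem}\label{thm:six}
{\rm (i)} If $n\le5$, then {\sc PM-LSD} terminates for every $f$, every initial point and every rule.\\
{\rm (ii)} If $n\ge6$, then there are a polyhedral M-convex function and an initial point for which {\sc PM-LSD} with the longest-step rule does not terminate and converges to a non-minimizer. The same run is produced by a priority rule and by a round-robin rule.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:six}}

\paragraph{Proof of (i)}
Suppose that some phase is infinite. Its iterates $x_k$ converge to a point $x^*\in B$, and we put $d_k=x^*-x_k$. Let $V$ be the set of elements occurring in infinitely many selected pairs, $S'=S\cap V$ and $T'=T\cap V$. One of $S'$ and $T'$ has at most two elements. Since $-B$ is also a base polyhedron and the change $x\mapsto-x$ exchanges the roles of $S$ and $T$, we may assume $|S'|\le2$.

After discarding finitely many iterations, only elements of $V$ occur, and every set tight at some $x_k$ is tight at $x^*$. Then $d_k$ is positive on $S'$, negative on $T'$ and zero outside $V$, and $d_k(V)=0$. The family
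\[
\mathcal D=\{X\cap V\mid X\text{ is tight at }x^*\}
\]
is closed under union. If $X$ is tight at $x^*$, then $\sigma_{x_k}(X)=d_k(X\cap V)$. Hence $d_k(Y)\ge0$ for all $Y\in\mathcal D$. Moreover, if iteration $k$ uses $(s,t)$, then by \eqref{eq:cap} some $Y\in\mathcal D$ satisfies
\[
s\in Y,\qquad t\notin Y,\qquad d_{k+1}(Y)=0 .
\]
This $Y$ does not contain $S'$, since otherwise $d_{k+1}(Y)=-d_{k+1}(V\setminus Y)>0$. So $S'$ has two elements $s_1,s_2$, and $Y\cap S'=\{s\}$.

For $h=1,2$, let $Y_h\in\mathcal D$ be the union of all members of $\mathcal D$ whose intersection with $S'$ is $\{s_h\}$. If $s=s_h$ above, then $Y=Y_h$, because otherwise $d_{k+1}(Y_h)<d_{k+1}(Y)=0$. Put $\alpha_k=d_k(Y_1)$ and $\beta_k=d_k(Y_2)$. An iteration using $(s_1,t)$ thus has length $\alpha_k>0$ and yields
\[
(\alpha_{k+1},\beta_{k+1})=
\begin{cases}(0,\ \alpha_k+\beta_k)&(t\in Y_2),\\ (0,\ \beta_k)&(t\notin Y_2).\end{cases}
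\]
The symmetric statement holds for $s_2$. After the first iteration, one of the two numbers is zero. Each later iteration has the other number as its length, and either interchanges the two numbers or makes both zero. The latter would end the process. Hence infinitely many steps have the same positive length, a contradiction. \qed

\paragraph{Proof of (ii)}
It suffices to treat $n=6$, since isolated vertices can be added to the network below. Let $S=\{s_1,s_2,s_3\}$ and $T=\{t_1,t_2,t_3\}$, and let $C$ be a positive integer. We define $f$ as in Example~\ref{ex:flow} by six arcs $t_j\to s_i$ $(i\ne j)$ with cost $2$ and capacity $C$, and one arc $s_1\to t_1$ with cost $-1$ and capacity $1$.

A flow with net outflows $x$ and value $\zeta$ on the last arc has cost $2x(T)+\zeta$. Hence $f(x)\ge2x(T)$, with equality exactly when $x$ is realized without the last arc. For $x$ with $x(N)=0$, write
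\[
u_i=-x(s_i),\qquad v_i=x(t_i),\qquad w=\textstyle\sum_iu_i=\sum_iv_i .
\]
If all $u_i\le C$, then the six capacities are irrelevant. By Hall's condition for the transportation problem, $f(x)=2x(T)$ then holds if and only if
\begin{equation}\label{eq:hall}
u_h\ge0,\quad v_h\ge0,\quad u_h+v_h\le w\qquad(h=1,2,3).
\end{equation}
At such a point every slope is at least $-2$. A step has slope $-2$ throughout exactly when its direction is some $(s_i,t_j)$ and \eqref{eq:hall} is preserved. The step reduces $u_i$, $v_j$ and $w$ by its length, so the largest such length is
\begin{equation}\label{eq:len}
\min\Big\{u_i,\ v_j,\ \min_{h\notin\{i,j\}}(w-u_h-v_h)\Big\}.
\end{equation}

Now let $u=v=(a+b,a,b)$ with $0<b<a<2b$ and $a+b\le C$. The values $w-u_h-v_h$ are $0$, $2b$, $2a$, and the lengths \eqref{eq:len} form the matrix
\begin{equation}\label{eq:matrix}
\begin{pmatrix}2b&a&b\\ a&0&0\\ b&0&0\end{pmatrix}.
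\end{equation}
The unique longest step is along $(s_1,t_1)$, and it leads to $u=v=(a-b,a,b)$. If the indices are read in the order $2,3,1$, this point has the same form as before, with $(a,b)$ replaced by $(b,a-b)$. Conditions \eqref{eq:hall} and \eqref{eq:len} are invariant under this relabeling.

Take $C=1$ and $(a,b)=(\gamma,\gamma^2)$ with $\gamma=(\sqrt5-1)/2$. Then $(b,a-b)=\gamma\cdot(a,b)$. So the algorithm uses $(s_1,t_1)$, $(s_2,t_2)$, $(s_3,t_3)$ cyclically forever and converges to $0$. This point is not a minimizer, since $f(0)=0$ and $f(\chi_{s_1}-\chi_{t_1})\le-1$.

By \eqref{eq:matrix}, exactly one of the three pairs $(s_i,t_i)$ is steepest at each iterate. Hence every priority rule that puts these pairs first produces the same run. Writing $ij$ for $(s_i,t_j)$, consider an order that begins with
\[
23,\ 32,\ 11,\quad 31,\ 13,\ 22,\quad 12,\ 21,\ 33 .
\]
In each group of three, the first two pairs have length zero when they are scanned, again by \eqref{eq:matrix}. Directions outside $S\times T$ are never steepest. So the round-robin rule for this order also produces the same run. \qed

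\subsection{Some Remarks}

\begin{remark}
In the discrete case, the longest-step rule needs at most $1+m\ln(nL_\infty/2)$ iterations per phase, since by \eqref{eq:gap} each step multiplies the gap by at most $1-1/m$. The logarithm cannot be removed. In the example above, take Fibonacci numbers $(a,b)=(F_{k+1},F_k)$ and $C=F_{k+2}$, where $F_1=F_2=1$. The condition $b<a<2b$ holds down to $(a,b)=(3,2)$, so the first phase has at least $k-2=\Omega(\log L_\infty)$ iterations.
\end{remark}

\section{Tie-Breaking by a Fixed Order}\label{sec:order}

\subsection{Characterization of Good Orders}

Let $\prec$ be a linear order of all directions. A \emph{switch} of $\prec$ consists of four distinct elements $s,s',t,t'$ such that
\[
\text{both $(s,t)$ and $(s',t')$ precede both $(s,t')$ and $(s',t)$.}
\]
The order used in \cite{OS} has no switch. Neither does an order that sorts the pairs $(i,j)$ by distinct values of the form $g(i)+h(j)$.

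A \emph{scan} from $x$ visits every direction once in the order $\prec$, and takes a long step whenever the slope at the current point equals $\phi(x)$. Theorems 3.4 and 5.3 of \cite{OS} state that, for their order, one scan increases $\phi$.

\begin{theorem}\label{thm:order}
{\rm (i)} If $\prec$ has no switch, then one scan from any non-minimizer increases $\phi$, and every phase of the priority rule has at most $\lfloor n^2/4\rfloor$ iterations. For each such order, this bound is attained.\\
{\rm (ii)} If $\prec$ has a switch, then for every positive integer $C$ there are an integer-valued M-convex function on $\Z^n$ with $L_\infty=C$ and an initial point for which the priority rule takes $2C$ steps of unit length in a single phase. Moreover, one scan may fail to increase $\phi$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:order}}

\begin{lemma}\label{lem:keep}
Suppose that $\prec$ has no switch, that $(s,t)$ is open, and that all earlier pairs of $S\times T$ are blocked. After the step along $(s,t)$, all these pairs and $(s,t)$ are blocked.
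\end{lemma}

\begin{proof}
The claim for $(s,t)$ is clear. Let $(s',t')\prec(s,t)$ be in $S\times T$, and let $X$ be a tight set with $s'\in X$ and $t'\notin X$. A tight set stays tight if it contains $s$ or omits $t$. So we are done if $s=s'$ or $t=t'$.

Otherwise the four elements are distinct. As they do not form a switch, $(s',t)$ or $(s,t')$ precedes $(s,t)$ and is therefore blocked. In the first case there is a tight set $Y$ with $s'\in Y$ and $t\notin Y$, and we replace $X$ by $X\cap Y$. In the second case there is a tight set $Y$ with $s\in Y$ and $t'\notin Y$, and we replace $X$ by $X\cup Y$. The new set contains $s'$, omits $t'$, and stays tight.
\end{proof}

By the lemma, the priority rule uses the pairs of $S\times T$ in increasing order, each at most once, and a phase coincides with one scan. Since $|S||T|\le m$, this proves the first sentence of (i).

To attain the bound, let $|S|=\lfloor n/2\rfloor$ and use Example~\ref{ex:flow} with an arc $s\to t$ of capacity $1$ and cost $-1$ for each $(s,t)\in S\times T$. Then $f(x)=-x(S)$ on its domain. For an initial segment $Z$ of $S\times T$ in the order $\prec$, put
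\[
x_Z=\sum_{(s,t)\in Z}(\chi_s-\chi_t),\qquad \Gamma(s)=\{t\mid(s,t)\in Z\}.
\]
Since there is no switch, the sets $\Gamma(s)$ form a chain. Hence, in the flow that fills the arcs of $Z$, all arcs leaving
\[
\{s'\in S\mid\Gamma(s')\supseteq\Gamma(s)\}\cup(T\setminus\Gamma(s))
\]
are full and all arcs entering it are empty. This set is therefore tight, and so every pair in $Z$ is blocked at $x_Z$. The other pairs have capacity at least $1$. Starting from $0$, the priority rule thus visits all the points $x_Z$ and makes $m$ iterations.

For (ii), take a switch and name its elements so that $(s',t')\prec(s,t)$. Following Example~\ref{ex:laminar}, let $f(x)=-x(s)-x(s')$ on the set defined by $x(N)=0$ and
\begin{equation}\label{eq:corridor}
0\le x(s),x(s')\le C,\qquad -C\le x(t),x(t')\le0,\qquad 0\le x(s)+x(t')\le1,
\end{equation}
with all other coordinates zero. Every steepest direction lies in $\{s,s'\}\times\{t,t'\}$. Start at $0$. When $x(s)+x(t')=0$, the pair $(s',t')$ is blocked and $(s,t)$ allows a unit step. When $x(s)+x(t')=1$, the roles are reversed. The priority rule alternates between these two pairs for $2C$ iterations.

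Finally, let $C=1$. A scan from $0$ skips $(s',t')$, takes a step along $(s,t)$, and then finds $(s,t')$ and $(s',t)$ blocked. At its end $(s',t')$ is open, so $\phi$ is still $-1$. \qed

\section{Random Tie-Breaking}\label{sec:random}

\subsection{Bound on the Number of Iterations}

Let $p>0$. A randomized rule is \emph{$p$-fair} if in every iteration, conditionally on the past, each steepest direction is selected with probability at least $p$. By Proposition~\ref{prop:phase} there are at most $m$ steepest directions, so the uniform rule is $(1/m)$-fair. A rule that makes a uniform choice with probability $\delta$ and an arbitrary choice otherwise is $(\delta/m)$-fair.

\begin{theorem}\label{thm:random}
Let $f$ be a polyhedral M-convex function with bounded domain. Under a $p$-fair rule, the expected number of iterations in each phase of {\sc PM-LSD}, conditionally on the past, is at most $5n^3/p$. In the discrete case it is also at most $(2+\ln(nL_\infty/2))/p$.
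\end{theorem}

\begin{coro}
With uniformly random tie-breaking, {\sc PM-LSD} outputs a minimizer with probability one. Its expected number of iterations is at most $\frac54n^5$ times the number of negative values of $\phi$. For an integer-valued M-convex function on $\Z^n$, the expected number of iterations of {\sc M-LSD} is
\[
O\big(n^2\,|\phi(x_0)|\,\min\{n^3,\ \log(nL_\infty)\}\big).
\]
\end{coro}

\subsection{Proof of Theorem \ref{thm:random}}

We analyze the saturation process for $B$ and $S$. The process will be divided into fewer than $n^2$ epochs. Within one epoch the gap may have to fall by an arbitrarily large factor. We show that $n$ suitably chosen steps accomplish all of this fall except for a factor $5^nn^3$, and that other steps cannot undo their effect. The remaining factor is handled by the following lemma.

\begin{lemma}\label{lem:decay}
Condition on the process up to an iterate $x$ with $\Delta(x)>0$, and let $M\ge1$. The expected number of iterations, from this one on, that start with gap at least $\Delta(x)/M$ is at most $(2+\ln M)/p$.
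\end{lemma}

\begin{proof}
By \eqref{eq:gap}, the expected length of a step is at least $p$ times the current gap. So the expected gap after $k$ steps is at most $(1-p)^k\Delta(x)$, where the gap is taken to be zero after termination. By Markov's inequality, the expectation in question is at most
\[
\sum_{k\ge0}\min\{1,\ M(1-p)^k\}\le\Big\lceil\frac{\ln M}{p}\Big\rceil+\frac1p\le\frac{2+\ln M}{p}.\qedhere
\]
\end{proof}

In the discrete case, taking $M$ to be the initial gap gives the second bound of the theorem. We now prove the first.

\paragraph{Epochs}
Call a direction $(i,j)$ \emph{abundant} at $x$ if $c(x;i,j)>\Delta(x)$. A step of length $\lambda$ changes every slack by at most $\lambda$ and reduces the gap by exactly $\lambda$. Hence an abundant direction remains abundant. An \emph{epoch} is a maximal sequence of iterations whose starting points have the same abundant directions. No pair in $S\times T$ is abundant, by \eqref{eq:gap}, so there are at most $n(n-1)$ epochs. It suffices to show that each epoch has at most $5n/p$ iterations in expectation.

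Fix an epoch, and let $A$ be its set of abundant directions. By an iterate of the epoch we mean the starting point of one of its iterations. Formula \eqref{eq:cap} gives $c(x;i,k)\ge\min\{c(x;i,j),c(x;j,k)\}$ for distinct $i,j,k$. So $A$, together with the pairs $(i,i)$, is a preorder on $N$. We refer to its equivalence classes simply as \emph{classes}, and denote their number by $q\le n$.

A set $X\subseteq N$ is \emph{closed} if there is no $(i,j)\in A$ with $i\in X$ and $j\notin X$. Closed sets are unions of classes. Since $S$ is closed, each class lies in $S$ or in $T$. For a class $K$, let $K^\uparrow$ be the smallest closed set containing $K$; the set $K^\uparrow\setminus K$ is closed as well. By \eqref{eq:cap} and \eqref{eq:cut}, every iterate $x$ of the epoch satisfies
\begin{equation}\label{eq:closed}
\sigma_x(X)\le m\Delta(x)\ \text{ if $X$ is closed},\qquad
\sigma_x(X)>\Delta(x)\ \text{ otherwise}.
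\end{equation}

\paragraph{A lower bound on the gap}
Choose $y\in B$ that minimizes
\[
\epsilon=\max\{\sigma_y(X)\mid X\text{ is closed}\}.
\]
The point $y$ and the number $\epsilon$ are fixed for the whole epoch. For a class $K$ define
\[
a_x(K)=\begin{cases}(y-x)(K)&(K\subseteq S),\\ (x-y)(K)&(K\subseteq T),\end{cases}
\qquad\text{and put}\qquad
\eta(x)=\epsilon+\sum_Ka_x(K)^- .
\]
A step along $(s,t)$ reduces $a_x$ by the step length on the two classes containing $s$ and $t$, and leaves the other values unchanged. Thus each $a_x(K)$ is non-increasing during the epoch, and $\eta(x)$ is non-decreasing.

\begin{lemma}\label{lem:floor}
Every iterate $x$ of the epoch satisfies
\[
\eta(x)/n^3\ \le\ \Delta(x)\ \le\ \eta(x)+\sum_Ka_x(K)^+ .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:closed} and the choice of $y$, we have $\epsilon\le m\Delta(x)$. For a closed set $X$, both $\sigma_x(X)$ and $\sigma_y(X)$ therefore lie in $[0,m\Delta(x)]$, which gives $|(y-x)(X)|\le m\Delta(x)$. Applying this to $K^\uparrow$ and $K^\uparrow\setminus K$, we get $|a_x(K)|\le2m\Delta(x)$. Hence $\eta(x)\le(2n+1)m\Delta(x)\le n^3\Delta(x)$.

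The second inequality follows from $\Delta(x)=\sigma_y(S)+\sum_{K\subseteq S}a_x(K)$ and $\sigma_y(S)\le\epsilon$.
\end{proof}

\paragraph{Levels}
The \emph{level} of $x$ is the largest integer $\ell$ for which some family $W$ of $\ell$ classes satisfies
\begin{equation}\label{eq:level}
\sum_{K\in W}a_x(K)^+\le(5^\ell-1)\,\eta(x).
\end{equation}
The empty family always qualifies. During the epoch, the left side of \eqref{eq:level} never increases and the right side never decreases. So the level never decreases, whichever pairs are selected. The next lemma is the key to the proof.

\begin{lemma}\label{lem:leaf}
If an iterate $x$ of the epoch has level $\ell<q$, then there is an open pair whose selection ends the epoch or increases the level.
\end{lemma}

\begin{proof}
We write $a=a_x$ and $\eta=\eta(x)$. Let $W$ be a family of $\ell$ classes satisfying \eqref{eq:level}, let $U\ne\emptyset$ be the family of the other classes, and put
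\[
\theta=\eta+\sum_{K\in W}a(K)^+\le5^\ell\eta .
\]
By the maximality of $\ell$, each $K\in U$ satisfies $\theta+a(K)^+>5^{\ell+1}\eta$. Hence
\begin{equation}\label{eq:big}
a(K)>4\theta\ge0\qquad(K\in U),
\end{equation}
and consequently $\theta=\epsilon+\sum_{K\in W}|a(K)|$.

Let $U_S$ and $U_T$ consist of the classes of $U$ contained in $S$ and in $T$, respectively. For a closed set $X$, let $a_S(X)$ and $a_T(X)$ be the sums of $a$ over the classes of $U_S$ and of $U_T$ contained in $X$. Since $\sigma_x(X)=\sigma_y(X)+(y-x)(X)$, we have
\begin{equation}\label{eq:approx}
\big|\sigma_x(X)-\big(a_S(X)-a_T(X)\big)\big|\le\theta\qquad(X\text{ closed}).
\end{equation}

Form a bipartite graph on $U_S\cup U_T$ by joining $P\in U_S$ and $Q\in U_T$ whenever $P\subseteq Q^\uparrow$. Consider non-negative edge weights $\xi$ such that the \emph{load} of each node $K$, that is, the total weight of the edges at $K$, is at most $a(K)$. Choose $\xi$ of maximum total weight and, subject to this, of minimal support. The support is a forest, since weight can be shifted alternately around an even cycle without changing any load.

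We claim that the loads are nearly equal to $a$. For a family $J$ of nodes, write $a(J)$ for the sum of $a$ over $J$ and $\Gamma(J)$ for the set of neighbors of $J$. By the max-flow min-cut theorem, the total weight of $\xi$ is
\[
\min_{J\subseteq U_T}\big\{a(U_T)-a(J)+a(\Gamma(J))\big\}.
\]
For $J\subseteq U_T$, the set $X=\bigcup_{Q\in J}Q^\uparrow$ is closed, with $a_S(X)=a(\Gamma(J))$ and $a_T(X)\ge a(J)$. So \eqref{eq:approx} and $\sigma_x(X)\ge0$ give $a(\Gamma(J))-a(J)\ge-\theta$. The total weight is therefore at least $a(U_T)-\theta$. Also, \eqref{eq:approx} for $X=N$ gives $a(U_S)\le a(U_T)+\theta$. We conclude that
\begin{equation}\label{eq:load}
\sum_{Q\in U_T}\big(a(Q)-{\rm load}(Q)\big)\le\theta,\qquad
\sum_{P\in U_S}\big(a(P)-{\rm load}(P)\big)\le2\theta .
\end{equation}

By \eqref{eq:big} and \eqref{eq:load}, every node has positive load, so the forest has a leaf $K^*$. Let $PQ$ be the edge of the forest at $K^*$, where $P\in U_S$ and $Q\in U_T$. Then
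\[
\xi(PQ)={\rm load}(K^*)\ge a(K^*)-2\theta .
\]
Take any $s\in P$ and $t\in Q$, and let $X$ attain the minimum in \eqref{eq:cap} for $(s,t)$. We have $\sigma_x(X)=c(x;s,t)\le\Delta(x)$, so $X$ is closed by \eqref{eq:closed}. Therefore every edge whose end in $U_T$ is contained in $X$ has its other end contained in $X$ too. In addition, the edge $PQ$ has $P\subseteq X$ and $Q\cap X=\emptyset$. Summing loads and using \eqref{eq:load}, we obtain
\[
a_S(X)\ge\sum_{P'\in U_S,\ P'\subseteq X}{\rm load}(P')
\ge\xi(PQ)+\sum_{Q'\in U_T,\ Q'\subseteq X}{\rm load}(Q')
\ge\xi(PQ)+a_T(X)-\theta .
\]
Together with \eqref{eq:approx} and \eqref{eq:big}, this gives
\[
c(x;s,t)=\sigma_x(X)\ge\xi(PQ)-2\theta\ge a(K^*)-4\theta>0 .
\]

Thus $(s,t)$ is open, and the point $x'$ obtained by selecting it satisfies $a_{x'}(K^*)\le4\theta$. Hence
\[
\sum_{K\in W\cup\{K^*\}}a_{x'}(K)^+\le(5^\ell-1)\eta+4\cdot5^\ell\eta\le(5^{\ell+1}-1)\,\eta(x').
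\]
If the epoch has not ended, then $x'$ has level at least $\ell+1$.
\end{proof}

\paragraph{Length of an epoch}
While the level is less than $q$, each iteration increases the level or ends the epoch with conditional probability at least $p$, by Lemma~\ref{lem:leaf}. So the expected number of iterations of the epoch with level less than $q$ is at most $q/p\le n/p$.

Suppose that the epoch reaches level $q$, and let $x$ be its first iterate with this level. By \eqref{eq:level} and Lemma~\ref{lem:floor}, we have $\Delta(x)\le5^q\eta(x)$. Every later iterate $x'$ of the epoch then satisfies
\[
\Delta(x')\ge\frac{\eta(x')}{n^3}\ge\frac{\eta(x)}{n^3}\ge\frac{\Delta(x)}{5^nn^3}.
\]
By Lemma~\ref{lem:decay}, the rest of the epoch has at most $(2+n\ln5+3\ln n)/p$ iterations in expectation. In total, conditionally on the past at its start, the expected length of the epoch is at most
\[
\frac{n+n\ln5+3\ln n+2}{p}\le\frac{5n}{p}.
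\]
Summing over at most $n(n-1)$ epochs completes the proof. \qed

\subsection{Some Remarks}

\begin{remark}
It is not enough to choose a random order once and then use its priority rule. On the function defined by \eqref{eq:corridor}, the four relevant directions are in the bad relative order with probability $1/6$. The expected number of iterations is then at least $C/3$, although the dimension is fixed.
\end{remark}

\begin{remark}
The bound $5n^3/p$ and the upper bound in Theorem~\ref{thm:order}~(i) were proved for the saturation process, so they also apply to the algorithm {\sc ConstM-LSD} of \cite[Section 4]{OS} for minimizing $f$ subject to $x(R)=k$. That algorithm uses only directions in $R\times(N\setminus R)$. If $\nu$ is the least slope among them at the current point, then this point minimizes $f(x)-\nu\,x(R)$ by \cite[Propositions 4.1 and A.1]{OS}. The iterations with slope $\nu$ form a saturation process with $S=R$ on the convex hull of these minimizers, except that the last step may be cut short.
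\end{remark}

We do not know whether the exponent $5$ for the uniform rule is optimal. The following proposition, proved in Section~\ref{app:lower}, shows that it cannot be less than $2$.

\begin{prop}\label{prop:lower}
For every even $n$ there are an M-convex function on $\Z^n$ and an initial point for which the uniform rule makes at least $\lfloor n^2/256\rfloor$ iterations in the first phase with probability at least $1/2$.
\end{prop}

\appendix
\section*{Appendix}
\section{Omitted Proofs}

\subsection{Proof of Proposition \ref{prop:phase}}\label{app:phase}

Let $g(y)=f(y)+(\mu/2)\|y-x_0\|_1$ and $B=\arg\min g$. By (M2), $B$ is a base polyhedron, and by (M3) it contains $x_0$. The convex functions $f(y)$ and $(\mu/2)|y(i)-x_0(i)|$ $(i\in N)$ have a constant sum on $B$, so each of them is affine on $B$. In particular, no coordinate of $y-x_0$ takes both signs on $B$. Let
\[
S=\{i\in N\mid y(i)>x_0(i)\text{ for some }y\in B\}.
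\]
For $y\in B$ we have $y(N)=x_0(N)$, hence $\|y-x_0\|_1=2(y-x_0)(S)$ and
\begin{equation}\label{eq:linear}
f(y)=f(x_0)-\mu\,(y-x_0)(S).
\end{equation}

Now let $x\in B$, $\lambda>0$ and $y=x+\lambda(\chi_i-\chi_j)$. The triangle inequality gives
\[
f(y)-f(x)\ge g(y)-g(x)-\lambda\mu\ge-\lambda\mu .
\]
If $f(y)-f(x)=-\lambda\mu$, then $y\in B$, and \eqref{eq:linear} shows that $(i,j)\in S\times T$. Conversely, if $y\in B$ and $(i,j)\in S\times T$, then $f(y)-f(x)=-\lambda\mu$ by \eqref{eq:linear}. Since $f$ is polyhedral, both (i) and (ii) follow. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $n=2k$, $S=\{s_1,\dots,s_k\}$ and $T=\{t_1,\dots,t_k\}$, and write $e_i=x(s_i)+x(t_i)$. Following Example~\ref{ex:laminar}, let $f(x)=-x(S)$ on the set defined by
\[
x(N)=0,\qquad 0\le x(s_i)\le k^2,\qquad -1\le e_i\le1\qquad(i=1,\dots,k).
\]
Start at $0$, and consider the first $r=\lfloor k^2/64\rfloor$ iterations. Call the pairs $(s_i,t_i)$ \emph{diagonal}. Every other step has length at most $2$, so $x(s_i)<k^2$ as long as $(s_i,t_i)$ has not been used.

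The numbers $e_i$ lie in $\{-1,0,1\}$ and sum to zero. Hence at least $k/2$ of them are non-positive and at least $k/2$ are non-negative. A pair $(s_i,t_j)$ is open whenever $x(s_i)<k^2$, $e_i\le0$ and $e_j\ge0$. So, while at most $k/4$ diagonal steps have been made, there are at least $(k/4)(k/2)$ open pairs, and the next step is diagonal with probability at most $8/k$.

Count the diagonal steps among the first $r$ iterations, and stop counting once their number exceeds $k/4$. The expected count is at most $8r/k\le k/8$. By Markov's inequality, the count stays at most $k/4$ with probability at least $1/2$. In this event an open pair exists in each of the first $r$ iterations, as required. \qed

\end{document}
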